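# On the stalling of the restarted Odir method for orthogonal and related indefinite linear systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The restarted method Odir($m$), which is equivalent to GMRES($m$), converges from every initial vector if some polynomial in the matrix, of degree at most $m$ and without constant term, is definite. Let $s$ be the least degree of such a polynomial. For orthogonal and unitary matrices we prove a converse. If $2m<s$, then Odir($m$) fails for every initial residual that has a component in each eigenspace, and the residual norm stays above an explicit positive bound forever. The factor 2 is best possible: for the cyclic shift of order $n$, the method converges for almost every initial vector if $m\geqslant n/2$ and for almost none if $m<n/2$. The failure extends to normal matrices whose reciprocal eigenvalues lie in a smooth, strongly convex region around the origin and are sufficiently dense along its boundary. In contrast, the continued method COdir(1,1) solves almost every system with an orthogonal matrix that is not skew-symmetric. All results assume exact arithmetic.

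KEY WORDS: Odir method; restarted GMRES; indefinite linear systems; stagnation; orthogonal matrices

## 1. INTRODUCTION

We study the iterative solution of

$$Ax=f \tag{1}$$

where $A$ is a non-singular real or complex matrix of order $n$. A matrix is *definite* if its Hermitian part is positive definite. Unitary matrices include the real orthogonal ones. For normal $A$, we call a vector *full* if it has a non-zero component in every eigenspace. Almost every vector is full.

The Odir method [1] and GMRES [2] minimize the residual norm over a Krylov subspace, and they produce the same iterates. Three forms of Odir concern us:

(i) The *full* method, which keeps every direction vector and terminates within $n$ steps.

(ii) The *restarted* method Odir($m$), which discards all directions after each cycle of $m$ steps.

(iii) The *continued* method COdir($m,k$) of Chronopoulos and Kincaid [3], which also keeps $k$ vectors from earlier cycles.

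It is shown in Reference [3] that Odir($m$) converges if a power $A^j$ with $j\leqslant m$ is definite, and cones in the complex plane are given that ensure this for normal matrices. A polynomial can replace the power [4–6]. We therefore define

$$s(A)=\min\{\deg h:\ h(0)=0,\ h(A)\text{ is definite}\} \tag{2}$$

For normal $A$, the method converges from every initial vector exactly when $m\geqslant s(A)$ [4, 5].

When $m<s(A)$, this criterion only supplies special vectors on which a cycle makes no progress. Such vectors have been studied in detail [7], but they usually form a null set, and much less is known about the others. Systems can be constructed that have prescribed residual norms during the initial cycles [8]. For normal matrices the reduction factor per cycle never decreases [9], but this does not decide convergence. Asymptotic rates of GMRES(1) for symmetric and shifted skew-symmetric matrices are studied in Reference [10]. The question of limiting residual directions has recently been settled for Hermitian matrices [11]. For non-normal matrices, Embree [12] gives a system that GMRES(1) solves in three cycles and on which GMRES(2) stalls.

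Unitary matrices are the natural first case. They generate every convergence curve of the full method [13], and the cyclic shift is the standard example of stagnation [14]. Transpose-free algorithms can need $n$ matrix–vector products on them [15]. Bounds of that kind end after $n$ products, whereas a restarted method may run indefinitely.

In this article we prove lower bounds that hold after any number of cycles. For unitary $A$ they show that Odir($m$) fails for every full initial residual when $2m<s(A)$. Thus one convergent run of Odir($m$) from a full residual implies that Odir($2m$) converges from all initial vectors. For the cyclic shift we obtain a zero–one law with threshold $m=n/2$. We know of no earlier residual bound of this kind.

Norms are Euclidean, and 'almost every' refers to Lebesgue measure on $\mathbb R^n$ or $\mathbb C^n$. In Section 2, we derive the lower bounds, including one for a class of non-unitary normal matrices. In Section 3, we apply them to unitary matrices and prove the zero–one law. In Section 4, we compare restarting with continuation. Section 5 gives a summary.

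## 2. RESIDUAL LOWER BOUNDS

Let $r_l$ be the residual of Odir($m$) after $l$ cycles. One cycle replaces a residual $r\neq0$ by

$$r'=p(A)r,\qquad p(z)=\prod_{k=1}^m(1-\alpha_kz),\qquad \rho=\|r'\|/\|r\|\leqslant1$$

where $p$ minimizes $\|r'\|$ and some $\alpha_k$ may be zero. The minimizer is characterized by

$$r'\perp g(A)r\quad\text{whenever } \deg g\leqslant m,\ g(0)=0 \tag{3}$$

We shall show that a cycle which reduces the norm by the factor $\rho$ multiplies a suitable geometric mean of the eigencomponents by at least $\rho^\theta$, with $\theta<1$. The norm dominates this mean, so it cannot tend to zero.

The first proposition holds for arbitrary matrices. For unitary $A$ and the unit circle, it reduces to the Bernstein–Szegő formula [16].

**Proposition 1.** *Assume that $\|A^{-1}-cI\|\leqslant R$, where $|c|<R$, and that $\rho>0$. Then $\hat p(x)=p(1/x)$ has no zeros in $|x-c|\geqslant R$. Its mean values over the circle $|x-c|=R$ satisfy*

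$$\operatorname{mean}|\hat p|^{-2}=1+\operatorname{mean}|1/\hat p-1|^2\leqslant\rho^{-2} \tag{4}$$

*Proof*

Let $\|r\|=1$ and $t(z)=(1/z-c)/R$, so that $\|t(A)\|\leqslant1$. Starting from $g_0=1-p$, define scalars $a_j$ and polynomials $g_j$ of degree at most $m$ by

$$t\,g_{j-1}=a_jp+g_j,\qquad g_j(0)=0$$

By (3),

$$\|g_{j-1}(A)r\|^2\geqslant\|t(A)g_{j-1}(A)r\|^2=|a_j|^2\rho^2+\|g_j(A)r\|^2$$

Summation gives $\rho^2\sum_{j\geqslant1}|a_j|^2\leqslant\|g_0(A)r\|^2=1-\rho^2$. The recursion also gives

$$1/p=1+a_1t^{-1}+\cdots+a_jt^{-j}+t^{-j}g_j/p$$

and the last term is $O(t^{-j-1})$ as $z\to0$. So the $a_j$ are the coefficients at $t=\infty$ of $1/p$, regarded as a rational function of $t$. They are square summable, hence there is no pole in $|t|\geqslant1$. Parseval's identity gives (4). ∎

The next proposition converts (4) into a joint bound on the zeros. The determinant in its proof is the product that occurs in the strong Szegő theorem [16].

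**Proposition 2.** *Let $p(z)=\prod_{k=1}^m(1-\alpha_kz)$ with all $|\alpha_k|<1$, and let $J$ be the mean of $|p|^{-2}$ over the unit circle. Then*

$$\prod_{k=1}^m(1-|\alpha_k|^{2m})\geqslant J^{-m} \tag{5}$$

*Proof*

On the unit circle use the inner product $\langle g,h\rangle=J^{-1}\operatorname{mean}(g\bar h|p|^{-2})$, for which $\|1\|=1$. The monic polynomial $\Phi(z)=\prod_k(z-\bar\alpha_k)$ equals $z^m\overline{p(z)}$ on the circle. Hence $\|\Phi\|^2=1/J$, and

$$\langle\Phi,z^j\rangle=J^{-1}\operatorname{mean}(z^{m-j}/p)=0\qquad(0\leqslant j<m)$$

Apply $m$ Arnoldi steps to multiplication by $z$, starting from $1$. This gives an $m\times m$ Hessenberg matrix $H$ with characteristic polynomial $\Phi$. Let $h_1,\dots,h_{m-1}$ be its subdiagonal entries and $h_m$ the last normalization constant. Then $h_1\cdots h_m=\|\Phi\|=J^{-1/2}$.

Multiplication by $z$ is an isometry, so $0<h_j\leqslant1$ and $I-H^*H=h_m^2e_me_m^{\mathrm T}$. Therefore

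$$I-(H^m)^*H^m=\sum_{j=0}^{m-1}(H^j)^*(I-H^*H)H^j=W^*W$$

where $W$ has the rows $h_me_m^{\mathrm T}H^j$, $0\leqslant j<m$. The first non-zero entry of row $j$ is in position $m-j$, and it equals $h_mh_{m-1}\cdots h_{m-j}\geqslant J^{-1/2}$. Thus $\det W^*W\geqslant J^{-m}$.

In a Schur basis of $H$, the diagonal entries of $I-(H^m)^*H^m$ are at most $1-|\alpha_k|^{2m}$. Hadamard's inequality now gives (5). ∎

We say that a probability measure $\nu$ has *order* $s$ if

$$\int z^j\,\mathrm d\nu=0\qquad(1\leqslant j<s) \tag{6}$$

On the unit circle, (6) makes $1,z,\dots,z^{s-1}$ orthonormal, so the support of $\nu$ has at least $s$ points.

**Proposition 3.** *If $\nu$ is a measure of order $s$ on the unit circle and $|\alpha|<1$, then*

$$\int\log|1-\alpha z|\,\mathrm d\nu\geqslant\frac1s\log(1-|\alpha|^s) \tag{7}$$

*Proof*

The function $\psi(\alpha)=\int\alpha z(1-\alpha z)^{-1}\mathrm d\nu$ has real part greater than $-1/2$ and vanishes to order at least $s$ at the origin. The Schwarz lemma gives $|\psi/(1+\psi)|\leqslant|\alpha|^s$, so $|\psi(\alpha)|\leqslant|\alpha|^s/(1-|\alpha|^s)$. The left side of (7) equals $-\int_0^1\operatorname{Re}\psi(t\alpha)\,\mathrm dt/t$. Integrating the bound proves (7). ∎

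Now let $\nu$ be a probability measure with masses $\nu_\lambda>0$ at some eigenvalues whose eigenspaces reduce $A$. The orthogonal projectors $P_\lambda$ onto these eigenspaces commute with $A$ and are mutually orthogonal. Define

$$w_\lambda(r)=\frac{\|P_\lambda r\|^2}{\|r\|^2},\qquad G_\nu(r)=\prod_\lambda\left(\frac{w_\lambda(r)}{\nu_\lambda}\right)^{\nu_\lambda} \tag{8}$$

By the arithmetic–geometric mean inequality, $G_\nu(r)\leqslant1$. It is positive exactly when all the $P_\lambda r$ are non-zero. The quantity $-\log G_\nu$ is a relative entropy, a familiar Lyapunov function for multiplicative updates. Other weighted sums of the $\log w_\lambda$ are used for Hermitian matrices in Reference [11].

**Proposition 4.** *Assume that $\nu$ has more than $m$ atoms and that, for some $\theta<1$, every cycle with $\rho>0$ satisfies*

$$\int\log|p|\,\mathrm d\nu\geqslant\theta\log\rho \tag{9}$$

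*Then $\|r_l\|^2\geqslant G_\nu(r_0)^{1/(1-\theta)}\|r_0\|^2$ for all $l$.*

*Proof*

We may assume $G_\nu(r_0)>0$. If $G_\nu(r)>0$, then $\rho>0$, because $p$ cannot vanish at all the atoms. Since $w_\lambda(r')=|p(\lambda)|^2w_\lambda(r)/\rho^2$, inequality (9) gives $G_\nu(r')\geqslant\rho^{2\theta-2}G_\nu(r)$. So $G_\nu(r_l)\|r_l\|^{2-2\theta}$ is non-decreasing in $l$. Now use $G_\nu(r_l)\leqslant1$. ∎

We can now prove the main bound. Its normalization is only a scaling of (1), and it holds for every unitary matrix.

**Theorem 2.1.** *Let $\|A^{-1}\|=1$, and let $\nu$ be a measure of order $s$ carried by eigenvalues of $A$ of modulus one. If $2m<s$, then for every $r_0\neq0$ the residuals of Odir($m$) satisfy*

$$\|r_l\|^2\geqslant G_\nu(r_0)^{s/(s-2m)}\,\|r_0\|^2\qquad(l=0,1,2,\dots) \tag{10}$$

*Proof*

An eigenvector of a contraction for an eigenvalue of modulus one is also an eigenvector of the adjoint. So the eigenspaces in question reduce $A$. Also, $\nu$ has at least $s>m$ atoms.

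Consider a cycle with $\rho>0$. Proposition 1, with $c=0$ and $R=1$, gives $|\alpha_k|<1$ and $J\leqslant\rho^{-2}$. By (7) and (5),

$$\int\log|p|\,\mathrm d\nu\geqslant\frac1s\sum_k\log(1-|\alpha_k|^{s})\geqslant\frac1s\sum_k\log(1-|\alpha_k|^{2m})\geqslant\frac{2m}s\log\rho$$

Apply Proposition 4 with $\theta=2m/s$. ∎

*Remark 1*

Szegő's theorem [16] gives the analogue of (10) for the full method and a unitary operator, with $s=\infty$ and $\nu$ equal to normalized arc length. In finite dimension the full method terminates. The positive bound (10) is therefore caused by restarting.

The eigenvalues need not lie on a circle. The next theorem covers normal matrices whose eigenvalues fill an annulus about the origin densely enough. It also covers $U-\zeta I$, for fixed $|\zeta|<1$, when $U$ is unitary with sufficiently dense eigenvalues.

**Theorem 2.2.** *Let $K\subset\mathbb C$ be compact and convex, with the origin in its interior and with a $C^2$ boundary of positive curvature. For each $m$ there is a $\delta>0$ with the following property. Assume that $A$ is normal, that the eigenvalues of $A^{-1}$ lie in $K$, and that each point of $\partial K$ is within $\delta$ of one of them. Then there is a probability measure $\nu$ on the spectrum of $A$ such that*

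$$\|r_l\|\geqslant G_\nu(r_0)\|r_0\|\qquad(l=0,1,2,\dots)$$

*for every $r_0\neq0$. In particular, Odir($m$) fails to converge for every full $r_0$.*

*Proof*

We verify (9) with $\theta=1/2$, working in the variable $x=1/z$. Thus $\hat p(x)=\prod_k(1-\alpha_k/x)$. The letter $C\geqslant1$ denotes constants that depend only on $K$ and $m$.

(a) *Location of the zeros.* Fix $R$ larger than every radius of curvature of $\partial K$. By Blaschke's rolling theorem [17], for each $y\in\partial K$ there is a closed disc $D_y\supset K$ of radius $R$ whose boundary meets $K$ only at $y$. The intersection of these discs is $K$. Let $2d$ be the distance from the origin to $\partial K$.

Consider any disc $|x-c|\leqslant R'$, with $R'\leqslant R$, that contains the eigenvalues of $A^{-1}$ and the disc $|x|\leqslant d$. By Proposition 1, every $\alpha_k$ is in its interior. On its boundary $|\hat p(x)|\leqslant d^{-m}(2R)^{m-1}|x-\alpha_k|$, and the mean of $|x-\alpha_k|^{-2}$ is $(R'^2-|\alpha_k-c|^2)^{-1}$. So (4) gives

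$$R'-|\alpha_k-c|\geqslant\rho^2/C \tag{11}$$

(b) *Choice of the measure.* Let $\omega$ be the harmonic measure at infinity of the exterior of $K$. Its density with respect to arc length is positive and bounded, by Kellogg's theorem [18]. Divide $\partial K$ into $N$ arcs of equal length, with midpoints $y_j$ and masses $\omega_j\leqslant C/N$. Here $N>m$ will be chosen large.

Let $x_j$ be an eigenvalue of $A^{-1}$ farthest from the centre $c_j$ of $D_{y_j}$. Then $|x_j-c_j|\geqslant R-\delta$, and $y_j$ is the only point of $K$ at distance $R$ from $c_j$. Given $N$, we can therefore choose $\delta\leqslant d$ so that $|x_j-y_j|\leqslant N^{-2}$ for all $j$. Applying (11) to the disc with centre $c_j$ and radius $|x_j-c_j|$, we obtain

$$|x_j-\alpha_k|\geqslant\rho^2/C\quad\text{for all }j,k \tag{12}$$

For large $N$ we also have $|x_i-x_j|\geqslant|i-j|/(CN)$, where $|i-j|$ is the cyclic distance.

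The functions $1$, $\operatorname{Re}x^{-k}$, $\operatorname{Im}x^{-k}$ $(1\leqslant k\leqslant m)$ are linearly independent on $\partial K$, by the maximum principle. Their integrals against $\omega$ are $1,0,\dots,0$. The masses $\omega_j$ at the points $x_j$ reproduce these integrals, and the Gram matrix of the functions, with error $O(1/N)$. Hence, for large $N$, there is a real combination $\tau$ of the functions, with coefficients $O(1/N)$, such that the masses $\nu_j=(1+\tau(x_j))\omega_j$ define a probability measure with

$$\int x^{-k}\mathrm d\nu=0\quad(1\leqslant k\leqslant m),\qquad 0<\nu_j\leqslant C/N \tag{13}$$

If a function and its gradient are bounded by $M$ in a fixed neighbourhood of $\partial K$, then its integrals against $\nu$ and $\omega$ differ by at most $CM/N$.

(c) *Small $\rho$.* Let $x_j$ be the node nearest to $\alpha_k$. Use (12) for this node, and $|x_i-\alpha_k|\geqslant|x_i-x_j|/2$ for the others. Since $N^{-1}\sum_{i=1}^N\log(i/N)\geqslant-1$, summation over $k$ gives

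$$\int\log|\hat p|\,\mathrm d\nu\geqslant\frac CN\log\rho-C$$

So there is a $\rho_*>0$, independent of $N$, such that (9) holds with $\theta=1/2$ for $\rho\leqslant\rho_*$ and all large $N$.

(d) *The case $\rho\geqslant\rho_*$.* By (11) for the discs $D_y$, the $\alpha_k$ lie in a fixed compact subset of the interior of $K$. Hence $1/C\leqslant|\hat p|\leqslant C$ on a fixed neighbourhood $\Omega$ of the closed exterior of $K$.

Put $h=1-\hat p$ and $\varepsilon^2=\rho^{-2}-1$. By (4), the mean of $|h|^2$ over one fixed circle $\partial D_y$ is at most $C\varepsilon^2$. Since $h$ is a combination of $x^{-1},\dots,x^{-m}$, it follows that $|h|\leqslant C\varepsilon$ on $\Omega$.

The function $u=\log|\hat p|+\operatorname{Re}h$ is harmonic on $\Omega$, vanishes at infinity, and satisfies $|u|\leqslant C|h|^2\leqslant C\varepsilon^2$. Its gradient near $\partial K$ is therefore at most $C\varepsilon^2$, and $\int u\,\mathrm d\omega=0$. Using (13), we get

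$$\int\log|\hat p|\,\mathrm d\nu=\int u\,\mathrm d\nu\geqslant-C\varepsilon^2/N$$

For $\rho\geqslant\rho_*$ we have $\varepsilon^2\leqslant C\log(1/\rho)$. So (9) again holds with $\theta=1/2$ when $N$ is large. Fix such an $N$, and the corresponding $\delta$, and apply Proposition 4. ∎

*Remark 2*

The proofs treat each cycle separately and use only Proposition 1 and $\deg p\leqslant m$. Both theorems therefore hold for any fixed, random or adaptive sequence of restart lengths bounded by $m$.

## 3. THE ODIR($m$) METHOD FOR UNITARY MATRICES

In this section we relate Theorem 2.1 to definiteness. We then show that the condition $2m<s$ cannot be weakened.

For normal $A$, the matrix $h(A)$ is definite exactly when $\operatorname{Re}h>0$ on the spectrum. By the separation theorem, $s(A)>k$ exactly when the origin is in the convex hull of the points $(\lambda,\dots,\lambda^k)$. In particular, the spectrum carries a measure of order $s(A)$. Part (a) below is the known criterion [4, 5].

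**Theorem 3.1.** *Let $A$ be unitary and $s=s(A)$.*

(a) *If $m\geqslant s$, then Odir($m$) converges for every $r_0$.*

(b) *If $2m<s$, then Odir($m$) fails to converge for every full $r_0$, and* (10) *holds for every measure $\nu$ of order $s$ on the spectrum.*

*Proof*

If $h(A)$ is definite, then $\|I-th(A)\|<1$ for small $t>0$. This proves (a). Part (b) is Theorem 2.1. ∎

The first consequence is that the behaviour in Embree's example [12] is impossible for unitary matrices.

**Corollary 3.1.** *Let $A$ be unitary, and assume that Odir($m$) converges from the residual $r_0$. Then, for each $k\geqslant2m$, Odir($k$) converges from every residual in $\operatorname{span}\{r_0,Ar_0,A^2r_0,\dots\}$.*

*Proof*

The restriction of $A$ to this subspace is unitary, and $r_0$ is full for it. Theorem 3.1(b) shows that $s\leqslant2m$ for the restriction. Now apply part (a). ∎

The second consequence is a counterpart of the cone conditions in Reference [3]. An eigenvalue-free cone with opening of order $1/m$ is necessary for convergence from even one full residual. Part (a) is the classical gap bound for positive quadrature formulas, included for comparison.

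**Corollary 3.2.** *Let $A$ be unitary, and let $\varphi$ be the largest angle between consecutive eigenvalues.*

(a) *If $\varphi>2\pi/(m+1)$, then Odir($m$) converges for every $r_0$.*

(b) *If $\varphi<\sqrt2/m$, then Odir($m$) fails to converge for every full $r_0$.*

*Proof*

(a) Put $\beta=\pi/(m+1)$, and rotate the spectrum so that no eigenvalue has its argument in $[-\beta,\beta]$. The trigonometric polynomial

$$T(x)=\frac{1+\cos(m+1)x}{\cos\beta-\cos x}$$

has degree $m$ and is non-negative on the spectrum. Its zeros are the $m+1$ equally spaced odd multiples of $\beta$, so its mean is zero. A measure of order $m+1$ on the spectrum would be carried by the $m-1$ zeros other than $\pm\beta$, which is impossible. Hence $s(A)\leqslant m$.

(b) Suppose $s(A)\leqslant2m$. Then some real trigonometric polynomial $T$, of degree at most $2m$ and mean zero, is positive on the spectrum. Each maximal interval $(a,b)$ on which $T<0$ has length at most $\varphi$, and

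$$-\int_a^bT=\frac12\int_a^b(x-a)(b-x)T''(x)\,\mathrm dx\leqslant\frac{\varphi^2}8\int_a^b\max(T'',0)$$

Both $T$ and $T''$ have mean zero, so summation gives $\|T\|_1\leqslant\varphi^2\|T''\|_1/8$. Bernstein's inequality in $L^1$ [19] gives $\|T''\|_1\leqslant4m^2\|T\|_1$. Thus $\varphi\geqslant\sqrt2/m$, a contradiction. ∎

*Remark 3*

For a Haar distributed complex unitary matrix, $n\varphi/\sqrt{32\log n}\to1$ in probability [20]. So the restart length at which convergence sets in has order $n/\sqrt{\log n}$, whether one asks for convergence from one full residual or from all residuals.

For the cyclic shift we can locate the transition exactly. Its eigenvalues are the $n$th roots of unity, the uniform measure on them has order $n$, and $s(A)=n$. Let $G(r)$ denote (8) for this measure. It is the ratio of the geometric to the arithmetic mean of the squared moduli of the discrete Fourier coefficients of $r$.

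**Theorem 3.2.** *Let $A$ be the cyclic shift of order $n\geqslant2$.*

(a) *If $2m<n$, then $\|r_l\|^2\geqslant G(r_0)^{n/(n-2m)}\|r_0\|^2$ for all $l$. Thus Odir($m$) fails to converge whenever no Fourier coefficient of $r_0$ vanishes.*

(b) *If $2m\geqslant n$, then Odir($m$) converges for almost every real $r_0$ and for almost every complex $r_0$.*

*Proof*

Part (a) is Theorem 2.1. In (b) we may assume $m<n$. (The case $m=n-1$ also follows from Reference [9].)

Let $\Delta$ be the set of positive probability weights $w$ on the roots of unity, with the restriction $w_\lambda=w_{\bar\lambda}$ in the real case. A cycle acts on the weights by $F(w)=|p|^2w/\rho^2$, where

$$\sum_\lambda w_\lambda p(\lambda)\lambda^{-j}=0\qquad(1\leqslant j\leqslant m) \tag{14}$$

The map $F$ is real analytic, and it maps $\Delta$ into itself by Proposition 1. The weights of a Gaussian vector have a density on $\Delta$. It therefore suffices to show that the weights for which the method fails form a null set.

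*Step 1. Preimages of null sets under $F$ are null.* It is enough to find one point where the derivative is non-singular. The Jacobian determinant, being analytic, then vanishes only on a null set.

The polynomial $p(z)=1-(z^m+z^{n-m})/4$ has degree $m$ and is positive at the roots of unity. Take $w$ proportional to $1/p$, so that (14) holds. Let the variation $\dot w=\eta w$ be in the kernel of the derivative. Then $\eta+2\operatorname{Re}(\dot p/p)$ is constant. Subtracting this constant from $\eta$ does not change $\dot p$, so we may assume $\eta+\dot p/p=-\overline{\dot p/p}$.

Differentiating (14) and conjugating gives

$$\sum_\lambda\frac{\dot p(\lambda)}{p(\lambda)}\lambda^j=0\qquad(1\leqslant j\leqslant m)$$

So $\dot p/p$ agrees at the roots of unity with a polynomial $g$ of degree less than $n-m$. The polynomials $\dot p$ and $gp$ have degree less than $n$ and agree at $n$ points, hence they are equal. Since $\deg\dot p\leqslant\deg p$, the polynomial $g$ is constant, and $\dot p(0)=0$ gives $g=0$. The original $\eta$ was therefore constant, and $\sum\dot w_\lambda=0$ forces $\dot w=0$.

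*Step 2. A failing orbit approaches the uniform weights.* Write

$$\xi(\lambda)=nw_\lambda-1=\sum_{j=1}^{n-1}\xi_j\lambda^j,\qquad\xi_j=\sum_\lambda w_\lambda\lambda^{-j}=\bar\xi_{n-j}$$

Comparison with the polynomial $1-\xi_jz^j$ gives $|\xi_j|^2\leqslant1-\rho^2$ for $j\leqslant m$. Because $2m\geqslant n$, this holds for all $j$. If $r_l\not\to0$, the numbers $1-\rho^2$ have a finite sum over the cycles. The orbit of $\xi$ is then square summable.

*Step 3. Local analysis.* Near $\xi=0$, equation (14) gives $p=1-\sum_{j\leqslant m}\xi_jz^j+O(|\xi|^2)$ and $\rho^2=1+O(|\xi|^2)$. To first order, $F$ therefore multiplies $\xi_j$ by $-1$ if $n-m\leqslant j\leqslant m$, and by $0$ otherwise. Split $\xi=(u,v)$ accordingly, and put $|\xi|=\max(|u|,|v|)$. The $u$-space contains $\operatorname{Re}\lambda^m$, so it is non-trivial in the real case too. The map becomes

$$(u',v')=(-u,0)+E(\xi),\qquad |E(\xi)|\leqslant M|\xi|^2$$

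Choose a closed ball about $0$ on which $E$ has Lipschitz constant at most $1/4$. Let $Z$ be the Borel set of points whose orbits stay in this ball and are square summable. We show that $Z$ is null by the usual cone argument for stable manifolds.

Suppose that $|u|>|v|$ at some point of an orbit in $Z$. Then $|u'|\geqslant3|u|/4$ and $|v'|\leqslant|u|/4$. So the inequality persists, $u$ never vanishes, and from the next step on $|v|\leqslant2M|u|^2$. Hence $u'=-u+q(u)+O(|u|^3)$, with $q$ homogeneous quadratic. The quadratic terms cancel over two steps:

$$u''=u+O(|u|^3)$$

Since $\sum|u|^2<\infty$, this prevents $u$ from tending to zero, a contradiction.

Thus $|u|\leqslant|v|$ along every orbit in $Z$, and consequently $|\xi'|=|v'|\leqslant|\xi|/4$. Now take two points of $Z$ with the same $v$. By induction, the difference of their orbits satisfies $|\delta v|\leqslant|\delta u|$ and $|\delta u'|\geqslant3|\delta u|/4$ at every step. Both orbits are $O(4^{-l})$, so the two points coincide. By Fubini's theorem, $Z$ is null.

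By Step 2, every failing orbit enters $Z$. By Step 1, the set $\bigcup_lF^{-l}(Z)$ is null. ∎

For $n=2m$, Theorem 3.2 gives almost sure convergence with $2m=s(A)$. So the strict inequality in Theorems 2.1 and 3.1(b) is needed for every $m$.

*Remark 4*

For a standard Gaussian $r_0$, the law of large numbers gives $G(r_0)\to\mathrm e^{-\gamma}=0.561\ldots$ in probability, where $\gamma$ is Euler's constant. If $m\leqslant n/4$, part (a) gives $\|r_l\|\geqslant G(r_0)\|r_0\|$. With probability tending to one, a restart length of a quarter of the dimension never halves the residual.

## 4. THE COdir(1,1) METHOD

The introduction of Reference [3] proposes COdir($m,k$) as a method that converges for more matrices than Odir($m$). The convergence results proved there cover the same matrices for both. If convergence from every initial vector is required, no gain is possible: after a stagnant first cycle, the second generates the same block again. We show that the gain can be very large if a null set of initial vectors is excluded.

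We use Algorithm 2 of Reference [3] with $m=k=1$. Its first step is an Odir step. Afterwards it forms $v=r_l-\beta r_{l-1}$ with $Av\perp Ar_{l-1}$, and it minimizes the residual along $Av$. The identity behind the following result is the three-term recurrence for Szegő polynomials [16]. Short minimal residual recurrences for unitary matrices are already known [21]; the point here is that COdir(1,1) is one of them.

**Theorem 4.1.** *Let $A$ be unitary with $N$ distinct eigenvalues. In the real case assume $A^2\neq-I$. Then, for almost every $r_0$, COdir(1,1) produces the iterates of the full Odir method and terminates after $N$ steps.*

*Proof*

Let $r_0$ be a full unit vector, and let $r_l$ now denote the residuals of the full method. If $r_l=r_{l-1}$ for some $l\leqslant N$, then $V^*AV$ is singular, where $V=[r_0,\dots,A^{l-1}r_0]$. By the Cauchy–Binet formula,

$$\det V^*AV=\sum_{|S|=l}|D_S|^2\prod_{\lambda\in S}\lambda w_\lambda$$

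Here $S$ runs over sets of distinct eigenvalues, and $D_S\neq0$ is their Vandermonde determinant.

In the complex case this is a non-zero homogeneous polynomial in the weights. In the real case we must identify $w_\lambda$ with $w_{\bar\lambda}$. If some $S$ is closed under conjugation, its monomial occurs only once. Otherwise $l$ is odd and there is no real eigenvalue. Then take for $S$ one eigenvalue $\lambda\neq\pm\mathrm i$ and $(l-1)/2$ other conjugate pairs. Its monomial has the coefficient $2|D_S|^2\operatorname{Re}\lambda\neq0$.

So, for almost every $r_0$, no step stagnates. For $l<N$, the vectors $r_0,\dots,r_l$ then form a basis of $\operatorname{span}\{r_0,\dots,A^lr_0\}$.

Assume that the two methods agree up to step $l$, with $1\leqslant l<N$. Minimality gives $r_j^*r_i=\|r_i\|^2$ for $j\leqslant i$. Since $A$ is unitary, $\beta=\|r_l\|^2/\|r_{l-1}\|^2$, and so $r_j^*v=0$ for all $j<l$. Hence $Av$ is non-zero and orthogonal to $Ar_0,\dots,A^lr_0$. Thus $v$ is a multiple of the next Odir direction, which completes the induction. ∎

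**Corollary 4.1.** *For the cyclic shift of order $n$ and almost every $r_0$, COdir(1,1) terminates after $n$ steps, while restarted Odir fails to converge for every sequence of restart lengths smaller than $n/2$.*

*Proof*

Combine Theorem 4.1, Theorem 3.2(a) and Remark 2. ∎

## 5. SUMMARY

We have obtained residual lower bounds for restarted Odir, and hence for restarted GMRES, that hold after any number of cycles. For unitary matrices, a definite polynomial of degree at most $m$ suffices for convergence from all initial vectors. One of degree at most $2m$ is necessary for convergence from even a single full residual. The cyclic shift shows that the factor 2 is exact, and it separates the continued method from the restarted one. Failure for every full residual also holds for the normal matrices of Theorem 2.2.

Two questions remain open. We have not classified the range $s(A)/2\leqslant m<s(A)$ for general unitary matrices. We also do not know whether $2m<s(A)$ forces failure for almost every initial vector when $A$ is an arbitrary normal matrix.
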